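# Short proofs of support and consistency for Bayesian infinite factor models

Claude

*Autonomous unpublished manuscript*

## Summary

We give a short, self-contained proof of the theorem of Bhattacharya & Dunson (2011) that the multiplicative gamma process prior leads to a weakly consistent posterior for a covariance matrix. Full support of the prior follows from one conditioning step. Consistency then follows from the inequality $\log x\leqslant x/2$, which bounds the sampling error of the loglikelihood in terms of the Kullback–Leibler divergence at every covariance matrix simultaneously. Neither Schwartz's theorem nor any other general consistency result is used. The argument gives an explicit finite-sample bound and applies to all hyperparameters for which the prior is defined. The truncation bound of the same paper is also recovered, with half the constant and for every truncation level.

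*Some key words:* Covariance matrix; Factor analysis; Kullback–Leibler divergence; Multiplicative gamma process; Posterior consistency; Prior support.

## 1. Introduction

An infinite factor model represents a $p\times p$ covariance matrix as $\Omega=\Lambda\Lambda^{\mathrm T}+\Sigma$, where $\Sigma$ is diagonal and $\Lambda$ has infinitely many columns. Bhattacharya & Dunson (2011) introduced the multiplicative gamma process prior for $\Lambda$ and proved two theorems about it. Their Theorem 1 bounds the error made by discarding the later columns. Their Theorem 2, in which the theory culminates, says that each Kullback–Leibler neighbourhood of the true covariance matrix contains a sup-norm ball, and that the posterior is weakly consistent.

The original route to consistency has several stages. A perturbation bound for the map $(\Lambda,\Sigma)\mapsto\Omega$, the truncation theorem and a small-ball lemma for the rows of $\Lambda$ together give full support. Estimates of determinants and Rayleigh quotients turn this into Kullback–Leibler support. The conclusion is then drawn from the theorem of Schwartz (1965), whose proof requires exponentially consistent tests and a separate almost sure lower bound on the marginal likelihood. Later work on related priors keeps to this route. Legramanti et al. (2020) and Liu et al. (2026) establish support and then invoke the 2011 theorem, while Awaya et al. (2026) apply Schwartz's theorem directly.

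Other general results could replace the last stage. Consistency in exponential models goes back at least to Berk (1970). Miller (2021, Theorems 2 and 3), whose approach is the closest to ours, avoids tests by assuming that the loglikelihood is uniformly separated away from the true parameter, and shows that convexity and identifiability imply this separation. Bariletto et al. (2025) obtain parametric consistency from Schwartz's theorem and an identifiability condition. Each of these routes passes through a general theorem with its own proof, and leaves the support of the prior to be established.

In this article the whole chain is replaced by two short arguments. For support, we condition on the precisions and the late columns, which leaves a finite-dimensional vector with a positive density. This removes the perturbation bound, the small-ball lemma and the dependence on the truncation theorem. For consistency, one deterministic inequality controls the numerator and the denominator of Bayes' formula together. No tests, compactness or convergence theory for convex functions are needed, and the distribution of the data enters only through the strong law for the sample covariance matrix.

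Several ingredients are borrowed. Splitting $\Lambda$ into a finite block and a small tail is the idea of Lemma 3 of Bhattacharya & Dunson (2011). Measuring truncation error by a trace and bounding it through first moments appears in Schiavon et al. (2022, Proposition 1). Our proof of the truncation theorem applies that device and is included for completeness. The eigenvalue form of the Gaussian divergence is the loss of James & Stein (1961), and comparing exponents in Bayes' formula is the classical strategy of the consistency literature cited above.

## 2. Infinite factor models

### 2·1. *Model and notation*

The dimension $p$ is fixed, and observations $y_1,\ldots,y_n$ are modelled as independent $N_p(0,\Omega)$ vectors. Here $\Omega=\Lambda\Lambda^{\mathrm T}+\Sigma$, with $\Lambda=(\lambda_{jh})$ of size $p\times\infty$ and $\Sigma=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_p^2)$. The prior of Bhattacharya & Dunson (2011) starts from independent variables

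$$
\phi_{jh}\sim\mathrm{Ga}(\nu/2,\nu/2),\quad \delta_1\sim\mathrm{Ga}(a_1,1),\quad \delta_l\sim\mathrm{Ga}(a_2,b_2)\ \ (l\geqslant2),\quad \sigma_j^{-2}\sim\mathrm{Ga}(a_\sigma,b_\sigma),
$$

with fixed positive hyperparameters; their default choices include $\nu=3$ and $b_2=1$. Given these variables, the loadings are independent with

$$
\lambda_{jh}\sim N(0,\phi_{jh}^{-1}\tau_h^{-1}),\qquad \tau_h=\delta_1\cdots\delta_h .
$$

Let $\lambda_h$ be the $h$th column of $\Lambda$, let $\Lambda_H$ consist of the first $H$ columns, and put

$$
\Omega_H=\Lambda_H\Lambda_H^{\mathrm T}+\Sigma,\qquad T_H=\sum_{h>H}\|\lambda_h\|^2 .
$$

Write $d_\infty(A,B)=\max_{r,s}|a_{rs}-b_{rs}|$, and write $A\preceq B$ if $B-A$ is positive semi-definite. The matrix $\lambda_h\lambda_h^{\mathrm T}$ has trace $\|\lambda_h\|^2$, and none of its entries exceeds this in absolute value. Hence $\Omega$ is well defined exactly when

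$$
T_0<\infty\quad\text{almost surely}, \tag{1}
$$

and in that case

$$
d_\infty(\Omega,\Omega_H)\leqslant T_H. \tag{2}
$$

Under (1), let $\Pi$ be the distribution of $\Omega$ on the set $\Theta$ of positive semi-definite $p\times p$ matrices. Since $\Sigma\preceq\Omega$, it is concentrated on positive definite matrices.

### 2·2. *Truncation error and support of the prior*

We begin with the truncation bound. Proofs are collected in the Appendix.

**Theorem 1.** *Suppose that $\nu>2$, $a_1>1$ and $a_2>1+b_2$. Put $\kappa=\nu/(\nu-2)$, $b=E(\delta_1^{-1})$ and $a=E(\delta_2^{-1})$. Then (1) holds and, for all $\epsilon>0$ and $H\geqslant0$,*

$$
\mathrm{pr}\{d_\infty(\Omega,\Omega_H)>\epsilon\}\leqslant\frac{\kappa pb}{\epsilon(1-a)}\,a^H .
$$

For $\nu=3$ and $b_2=1$, this gives Theorem 1 of Bhattacharya & Dunson (2011) with $3$ in place of $6$ and without their lower bound on $H$. The condition $a_1>1$ says only that $b$ is finite; otherwise their statement is vacuous.

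The next result is their Proposition 2. It needs no rate of decay for the tail, and its proof does not use Theorem 1.

**Proposition 1.** *Under (1), $\Pi\{\Omega:d_\infty(\Omega_0,\Omega)<\epsilon\}>0$ for all $\Omega_0\in\Theta$ and $\epsilon>0$.*

### 2·3. *Posterior consistency*

With $S_n=n^{-1}\sum_{i=1}^ny_iy_i^{\mathrm T}$, the posterior distribution is

$$
\Pi_n(d\Omega)\propto\exp\left[-\frac n2\left\{\log\det\Omega+\mathrm{tr}(\Omega^{-1}S_n)\right\}\right]\Pi(d\Omega). \tag{3}
$$

For positive definite $\Omega_0$ and $\Omega$, the Kullback–Leibler divergence between $N_p(0,\Omega_0)$ and $N_p(0,\Omega)$ is

$$
K(\Omega_0,\Omega)=\frac12\left\{\mathrm{tr}(\Omega^{-1}\Omega_0)-p-\log\det(\Omega^{-1}\Omega_0)\right\}. \tag{4}
$$

It is infinite if $\Omega$ is singular.

**Theorem 2.** *Assume (1), let $\Omega_0$ be positive definite, and let $\epsilon>0$.*

(i) *For some $\epsilon^*>0$,*

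$$
\{\Omega\in\Theta:d_\infty(\Omega_0,\Omega)<\epsilon^*\}\subset\{\Omega\in\Theta:K(\Omega_0,\Omega)<\epsilon\}.
$$

(ii) *Put $\gamma=\epsilon/(8\epsilon+4p)$. Whenever $(1-\gamma)\Omega_0\preceq S_n\preceq(1+\gamma)\Omega_0$,*

$$
\Pi_n\{\Omega:K(\Omega_0,\Omega)\geqslant\epsilon\}\leqslant\frac{\exp(-n\epsilon/4)}{\Pi\{\Omega:K(\Omega_0,\Omega)<\epsilon/4\}},
$$

*and the denominator is positive.*

(iii) *If $y_1,y_2,\ldots$ are independent $N_p(0,\Omega_0)$ vectors, then almost surely $\Pi_n(V)\to1$ for every sup-norm neighbourhood $V$ of $\Omega_0$. In particular, the posterior is weakly consistent: almost surely, the posterior probability of every weak neighbourhood of $N_p(0,\Omega_0)$ tends to one.*

Parts (i) and (iii) contain Theorem 2 of Bhattacharya & Dunson (2011). Their statement reads $\Omega_0\in\Theta$, but their definition of $K$ requires $N_p(0,\Omega_0)$ to have a density, and their proof assumes that $\Omega_0$ is positive definite. The assumption is necessary for (i). If $\Omega_0$ is singular, then $N_p(0,\Omega_0)$ and $N_p(0,\Omega_0+tI_p)$ are mutually singular for every $t>0$, so their divergence is infinite.

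Part (ii) is the step that replaces Schwartz's theorem. Because it is deterministic, the posterior concentrates at $\Omega_0$ along every data sequence with $S_n\to\Omega_0$, whether or not the observations are Gaussian or independent.

### 2·4. *Range of the hyperparameters*

The only assumption on the prior in Theorem 2 is that it exists. Theorem 1 already verifies this under the moment conditions used in the original proof. The following supplement, which is not needed for any of the preceding results, identifies the full range.

**Proposition 2.** *Condition (1) holds if and only if $E(\log\delta_2)>0$.*

When $b_2=1$, the requirement is that $a_2$ exceed the positive zero of the digamma function, approximately 1·46, with no restriction on $a_1$ or $\nu$. This accords with the finding of Durante (2017) that $a_2>1$ does not ensure increasing shrinkage. Theorem 2 therefore covers the values $(a_1,a_2)=(1,2)$ used by Legramanti et al. (2020), for which $b=\infty$ and $a=1$, so that the original proof does not apply.

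## Appendix

### *Proofs*

*Proof of Theorem* 1. The hypotheses give $E(\phi_{jh}^{-1})=\kappa$, $b<\infty$ and $a=b_2/(a_2-1)<1$. By independence, $E(\lambda_{jh}^2)=\kappa ba^{h-1}$, so $E(T_H)=\kappa pba^H/(1-a)$. Taking $H=0$ gives (1). The bound follows from (2) and Markov's inequality. □

*Proof of Proposition* 1. By (1), $T_H\to0$ almost surely, so we can fix $H\geqslant p$ with $\mathrm{pr}(T_H<\epsilon/2)>0$. Let $U$ be the set of values of $(\Lambda_H,\sigma_1^2,\ldots,\sigma_p^2)$ in $\mathbb R^{p\times H}\times(0,\infty)^p$ for which $d_\infty(\Omega_0,\Omega_H)<\epsilon/2$. It is open, and it contains the point given by $\Lambda_H=(\Omega_0^{1/2}:0)$ and $\Sigma=(\epsilon/4)I_p$.

Condition on all the $\phi_{jh}$ and $\delta_l$, and on the columns $\lambda_h$ with $h>H$. This fixes $T_H$. The entries of $\Lambda_H$ and the $\sigma_j^2$ are then independent normal and inverse gamma variables, so their joint density is positive everywhere and $U$ has positive conditional probability. Integrating over the event $\{T_H<\epsilon/2\}$ gives

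$$
\mathrm{pr}\{d_\infty(\Omega_0,\Omega_H)<\epsilon/2,\ T_H<\epsilon/2\}>0 .
$$

On this event, $d_\infty(\Omega_0,\Omega)<\epsilon$ by (2). □

*Proof of Theorem* 2. For positive definite $\Omega$, write $K=K(\Omega_0,\Omega)$, and let $x_1,\ldots,x_p>0$ be the eigenvalues of the symmetric matrix $Q=\Omega_0^{1/2}\Omega^{-1}\Omega_0^{1/2}$. By (4),

$$
2K=\sum_{j=1}^p(x_j-1-\log x_j). \tag{A1}
$$

(i) The continuous function $x-1-\log x$ vanishes at $1$, and is strictly decreasing to the left and strictly increasing to the right of that point. Thus $K\to0$ if and only if every $x_j\to1$, that is, $Q\to I_p$. Therefore

$$
K\to0\quad\text{if and only if}\quad\Omega\to\Omega_0. \tag{A2}
$$

All matrices in $\Theta$ close enough to $\Omega_0$ are positive definite, so (i) follows.

(ii) Comparing (3) with (4) shows that

$$
\Pi_n(d\Omega)\propto e^{-n(K+r)}\,\Pi(d\Omega),\qquad r=\tfrac12\,\mathrm{tr}\{\Omega^{-1}(S_n-\Omega_0)\}.
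$$

The matrices $\gamma\Omega_0\pm(S_n-\Omega_0)$ are positive semi-definite, so their products with $\Omega^{-1}$ have nonnegative trace. Hence $|r|\leqslant\gamma\,\mathrm{tr}(Q)/2$. Using $\log x\leqslant x/2$ in (A1) gives $\mathrm{tr}(Q)/2\leqslant2K+p$. Thus, for every positive definite $\Omega$,

$$
|r|\leqslant\gamma(2K+p)=\frac\epsilon4\cdot\frac{2K+p}{2\epsilon+p}\leqslant\frac14\max(K,\epsilon). \tag{A3}
$$

It follows that $K+r\geqslant3\epsilon/4$ where $K\geqslant\epsilon$, and that $K+r\leqslant\epsilon/2$ where $K<\epsilon/4$. Consequently

$$
\Pi_n(K\geqslant\epsilon)\leqslant\frac{\int_{K\geqslant\epsilon}e^{-n(K+r)}\,d\Pi}{\int_{K<\epsilon/4}e^{-n(K+r)}\,d\Pi}\leqslant\frac{e^{-3n\epsilon/4}}{e^{-n\epsilon/2}\,\Pi(K<\epsilon/4)},
$$

where $\Pi(K<\epsilon/4)>0$ by (i) and Proposition 1.

(iii) By the strong law, $S_n\to\Omega_0$ almost surely. On this event, for each $\epsilon>0$ the hypothesis of (ii) holds for all large $n$, so $\Pi_n(K<\epsilon)\to1$. By (A2), every neighbourhood $V$ of $\Omega_0$ contains a set $\{K<\epsilon\}$, and hence $\Pi_n(V)\to1$. Weak consistency follows because the map $\Omega\mapsto N_p(0,\Omega)$ is weakly continuous, as its characteristic function $\exp(-t^{\mathrm T}\Omega t/2)$ shows. □

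*Proof of Proposition* 2. Put $m=E(\log\delta_2)$ and $W_h=\tau_h\|\lambda_h\|^2$. The $W_h$ are independent of each other and of the $\delta_l$, and each is a sum of squares of $p$ independent $t_\nu$ variables. In particular, $E|\log W_1|<\infty$. The strong law gives $h^{-1}\log W_h\to0$ and $h^{-1}\log\tau_h\to m$ almost surely, so $\|\lambda_h\|^{2/h}\to e^{-m}$. If $m>0$, the root test gives (1).

If $m\leqslant0$, the central limit theorem for $\log\tau_h$ gives $\liminf_h\mathrm{pr}(\tau_h\leqslant1)\geqslant1/2$. Since $\mathrm{pr}(\|\lambda_h\|\geqslant1)\geqslant\mathrm{pr}(W_1\geqslant1)\,\mathrm{pr}(\tau_h\leqslant1)$, the columns do not tend to zero in probability, and (1) fails. □
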